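\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\GG}{\mathbb G}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\allowdisplaybreaks

\title{Learning Approximate Nash Equilibria of Large Reward-Coupled Graph Games from Own Rewards and a Public Coin in Polynomially Many Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning guarantees for graphon mean field games typically require contraction or monotonicity, together with a central learner who knows or estimates the graphon. We show that none of this is needed for polynomial sample complexity. Consider a finite-horizon game on an arbitrary undirected graph in which the agents have common, uncoupled dynamics and individual rewards that are Lipschitz in the neighborhood mean field. Each agent sees only her own states, actions and rewards, and a public coin. We give a learning rule that reaches an $\varepsilon$-Nash equilibrium for all but an $\varepsilon$-fraction of the agents within a number of episodes that is polynomial in $1/\varepsilon$ and independent of the number $N$ of agents, provided $N$ exceeds a polynomial in $1/\varepsilon$. The state space, action space and horizon are fixed. Another $O(\varepsilon^{-4}\log N)$ episodes cover every agent. The same bounds hold for coupled dynamics if agents know their own model, observe their neighborhood mean field and can steer their first transition. Without the coin, $\Omega(\log N)$ episodes are necessary under noisy rewards. The main tool is a decentralized procedure that solves Lipschitz fixed point problems on dense graphs using only noisy neighborhood averages. Our bounds count episodes; local computation is not polynomial.
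\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning is hard for two familiar reasons: the problem grows with the number of agents, and each learner makes the environment of the others non-stationary. \citet{cui2022} addressed both for weakly interacting agents on a dense graph. They solve a limiting graphon mean field game and show that its equilibria are approximate equilibria of large finite games. Their method is centralized, and it needs the graphon and the position of every agent in it. Its convergence is proved under a contraction hypothesis or at high temperature, whereas accuracy requires low temperature. When they instead train multi-agent PPO in the finite game, it does not converge. This leaves open the question that motivates the framework: can the agents of a large graph game find an equilibrium by themselves, from a polynomial amount of play?

\paragraph{Learning in graphon games.}
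Graphon games go back to \citet{parise2023} and \citet{caines2021}; see \citet{amini2026} for a recent discrete-time theory. Learning algorithms have been analyzed under monotonicity \citep{fabian2023,zhang2023a} or contraction \citep{zhang2023b,zhou2024}. Closest to our setting, \citet{zhang2023b} treat unknown graphons. They use a central learner with a simulator in a regularized, contractive game, and leave open the case of unknown random positions. Without a graph, independent learners have been shown to reach regularized equilibria \citep{yardim2023} and subjective equilibria \citep{yongacoglu2022}.

\paragraph{Uncoupled learning.}
Regret testing reaches approximate equilibria from own payoffs alone, by what amounts to exhaustive search \citep{foster2006,germano2007}. For general $N$-player games this cannot be avoided. Uncoupled dynamics need $2^{\Omega(N)}$ rounds, even if a small fraction of the players may stay dissatisfied \citep{babichenko2017}. For binary-action games in which each player has influence at most $1/N$, \citet{goldberg2016} give a completely uncoupled rule that takes $O(\log N)$ rounds. It needs no graph structure and no coin, but its accuracy only approaches $1/8$. See \citet{yorulmaz2026} for this information model in general Markov games. We know of no earlier uncoupled rule that attains arbitrary accuracy on arbitrary dense graphs in polynomially many episodes without a condition such as monotonicity or contraction.

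\paragraph{Our contribution.}
For Lipschitz games on sufficiently large undirected graphs, with fixed state space, action space and horizon, we prove the following. (i) If the agents have common dynamics and are coupled through their rewards, then bandit feedback and a public coin suffice to learn an approximate equilibrium in a number of episodes that is polynomial in the accuracy and independent of $N$ (Theorem~\ref{thm:bandit}). (ii) The same holds for coupled dynamics if agents know their own model, observe their neighborhood mean field and satisfy a steering condition (Theorem~\ref{thm:coupled}). (iii) With noisy rewards, (i) is false without the coin (Proposition~\ref{prop:coin}). (iv) Both positive results follow from a general theorem on decentralized fixed points (Theorem~\ref{thm:fixed}).

Several ingredients are borrowed. Signalling through actions is used in multi-player bandits \citep{boursier2019}, and our linearization of unknown rewards is a smoothing argument in the style of \citet{flaxman2005}. We use rank-one secant updates \citep{broyden1965}, synthetic populations fitted by multiplicative weights \citep{hardt2010}, fixed points of a learned forecast \citep{kakade2004}, random sign sketches \citep{alon1996}, shared random rounding \citep{impagliazzo2022} and purification by sampling \citep{azrieli2013}. Our partition argument is related to diffusion-based graph partitioning \citep{spielman2004} and to potential arguments for regularity \citep{frieze1999}.

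\section{Dense graph games and uncoupled learning}

\paragraph{Finite agent graph game.}
We use the finite model of \citet{cui2022}, and allow edge weights and individual models. Fix finite sets $\X,\U$ of states and actions, a horizon $T$ and an initial law $\mu_0\in\mathcal P(\X)$. Let $\mathcal B_1(\X)$ be the set of measures on $\X$ of mass at most one. A \emph{graph} is a symmetric matrix $\xi\in[0,1]^{N\times N}$ with zero diagonal. Its normalized degrees are $d_i=\frac1N\sum_j\xi_{ij}$. Initial states are independent with law $\mu_0$, and, independently across agents given the past,
\begin{align}
X^i_{t+1}\sim P^i(\cdot\mid X^i_t,U^i_t,\GG^i_t),\qquad \GG^i_t\coloneqq\frac1N\sum_j\xi_{ij}\delta_{X^j_t}.
\end{align}
Agent $i$ chooses a policy in $\Pi=\mathcal P(\U)^{\{0,\dots,T-1\}\times\X}$ to maximize
\begin{align}
J_i\coloneqq\frac1T\E\sum_{t=0}^{T-1}r^i(X^i_t,U^i_t,\GG^i_t).
\end{align}

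\begin{assumption}\label{ass:lip}
The rewards $r^i$ take values in $[0,1]$. For some $L\ge1$, all $r^i$ and $P^i$ are $L$-Lipschitz in their last argument, where measures carry the $\ell_1$ norm.
\end{assumption}

\begin{definition}
A profile in $\Pi^N$ is an $(\varepsilon,p)$-Markov-Nash equilibrium if at most $pN$ agents $i$ can raise $J_i$ by more than $\varepsilon$ through a unilateral deviation in $\Pi$.
\end{definition}

We impose no condition on the graph. In particular, it need not be close to a Lipschitz graphon. Because of the factor $1/N$, the cases of interest are dense.

\paragraph{Learning protocol.}
The game is restarted in every episode. All agents run the same learning rule, with private randomness, and each finally outputs a policy. They send no messages and know nothing about $N$, the graph or their positions in it. A \emph{public coin} is a sequence of independent uniform random variables, independent of the game, that all agents see. We consider two kinds of feedback.
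\begin{itemize}
\item Under \emph{bandit feedback}, agent $i$ does not know $\mu_0$, $P^i$ or $r^i$. She observes her own states, actions and rewards. An observed reward may be noisy, that is, any $[0,1]$-valued variable whose conditional mean given the states and actions is the true reward. The noise is drawn afresh in each episode.
\item Under \emph{neighborhood feedback}, she also knows $\mu_0$, $P^i$ and $r^i$, and observes $\GG^i_t$.
\end{itemize}

\section{Theoretical analysis}

Our main result concerns games in which the agents interact through their rewards. This is the usual setting for results under monotonicity, but the rewards are now arbitrary Lipschitz functions that may differ between agents. All proofs are in Appendices~\ref{app:details} and~\ref{app:proofs}.

\begin{assumption}\label{ass:reward}
There is one kernel $P$ with $P^i(\cdot\mid x,u,\GG)=P(\cdot\mid x,u)$ for all $i,x,u,\GG$.
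\end{assumption}

\begin{theorem}\label{thm:bandit}
There are an absolute constant $c$ and a constant $C=C(\X,\U,T,L)$ such that the following holds. Let $\varepsilon,\delta,p\in(0,1)$ and
\begin{align}
N_0\coloneqq\Big(\frac{C}{\varepsilon\delta}\Big)^{c|\X|}.
\end{align}
There is a learning rule with bandit feedback and a public coin, depending only on $\X,\U,T,L,\varepsilon,\delta,p$, that stops after at most
\begin{align}
N_0+C\varepsilon^{-4}\log(1/p)
\end{align}
episodes. On every graph with $N\ge N_0$ agents, and in every game satisfying Assumptions~\ref{ass:lip} and~\ref{ass:reward}, its output is an $(\varepsilon,p)$-Markov-Nash equilibrium with probability at least $1-\delta$.
\end{theorem}

The output policies are deterministic and make no further use of the coin, so the result is a Nash equilibrium and not merely a correlated one. For $p=\varepsilon$ the bound does not involve $N$. For $p=1/(2N)$ every agent is $\varepsilon$-optimal, at an additional cost of $O(\varepsilon^{-4}\log N)$ episodes.

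For coupled dynamics we need more feedback, and we need well-connected agents to have some control over their first transition.

\begin{assumption}\label{ass:steer}
There are $x^\circ\in\X$ and $c_0>0$ such that, for each $i$, the numbers
$q_i(u)\coloneqq\sum_x\mu_0(x)P^i(x^\circ\mid x,u,d_i\mu_0)$
satisfy $\max_uq_i(u)-\min_uq_i(u)\ge c_0d_i$.
\end{assumption}

\begin{theorem}\label{thm:coupled}
Theorem~\ref{thm:bandit} also holds with Assumption~\ref{ass:steer} in place of Assumption~\ref{ass:reward} and neighborhood feedback in place of bandit feedback. The rule then also depends on $x^\circ$ and $c_0$, and $C$ also depends on $c_0$.
\end{theorem}

The coin carries no information about the game, and yet it cannot be dropped.

\begin{proposition}\label{prop:coin}
There is a family of games on the complete graph, with $|\X|=|\U|=T=2$, $L=1$ and noisy rewards, that satisfies Assumptions~\ref{ass:lip} and~\ref{ass:reward} and has the following property. Let the agents use any learning rules with bandit feedback and independent private randomness, possibly depending on $i$ and $N$. Then for every $n$ there is a game in the family in which the output after $n$ episodes is a $(10^{-3},10^{-1})$-Markov-Nash equilibrium with probability at most $200\cdot2^n/N$.
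\end{proposition}

Success probability $1/2$ therefore requires $n\ge\log_2N-9$ without a coin.

\begin{remark}
The constant $c$ is large and has not been optimized. Between episodes the agents solve fixed point problems by exhaustive search, so we do not claim polynomial running time. Closely related equilibrium problems are PPAD-hard \citep{yardim2024}.
\end{remark}

\section{Learning equilibria without a mediator}

In a mean field equilibrium, each agent responds to a field, and that field is the average of her neighbors' responses. We solve this problem abstractly. Let $V\subseteq\{1,\dots,N\}$ be a set of agents with $d_i\ge\rho>0$, and put
\begin{align}
K_{ij}\coloneqq\frac{\xi_{ij}}{Nd_i},\qquad i,j\in V.
\end{align}
In an \emph{averaging round}, each $i\in V$ submits $m_i\in[-1,1]$ and receives a number $y_i$. The round is \emph{$\omega$-accurate} if $\E|y_i-(Km)_i|\le\omega$ for every $i\in V$, conditionally on the past and on $m$. We write $|\cdot|$ for the Euclidean norm.

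\begin{theorem}\label{thm:fixed}
Let $\mathfrak B$ be a finite family of $\Lambda$-Lipschitz maps $\mathbb R^D\to[0,1]^D$, with $\Lambda\ge1$, and let $\rho,\theta\in(0,1)$. There are $\omega\in(0,\theta]$ and a public-coin procedure, depending only on these data, such that $1/\omega$ and the number of averaging rounds are bounded by a universal polynomial in $D$, $\Lambda$, $\log|\mathfrak B|$, $1/\rho$ and $1/\theta$, and the following holds. On any graph and any set $V$ as above, let each $i\in V$ privately hold a map $B_i\in\mathfrak B$. If the rounds are $\omega$-accurate, the agents output $g_i\in[0,1]^D$ with
\begin{align}\label{eq:residual}
\E\frac1N\sum_{i\in V}\Big|g_i-\sum_{j\in V}K_{ij}B_j(g_j)\Big|\le\theta.
\end{align}
\end{theorem}

There is no smallness condition on $\Lambda$. We may therefore use Boltzmann responses at arbitrarily low temperature, where fixed point iteration has no guarantee. The learning rule has three layers.

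\begin{itemize}
\item \textbf{Averages from rewards.} An agent whose rewards barely depend on her neighbors fixes a best response at once. Any other agent can read neighborhood averages from her rewards. The population sweeps along a segment between two mixed policies, with each agent shifted slightly by her submission. Integrating the unknown nonlinear reward along the sweep gives an almost linear measurement.

\item \textbf{Solving with a mediator.} Suppose a mediator announced population averages. Each agent could then learn the relevant part of her row of $K$ by rank-one updates, which reduces the problem to a dimension independent of $N$. The reduced problem is solved for a synthetic population, and the synthetic population is corrected whenever its solution fails in the real one. Both kinds of update are needed only polynomially often.

\item \textbf{Removing the mediator.} The graph may be poorly connected, so population averages need not be available. Each agent instead diffuses her submission, rounds the result with a public offset, and treats it as the mediator's answer. From then on she listens only to neighbors who have obtained the same answers. This splits the graph into classes with few edges between them. Repeating the whole computation can only refine the classes, so in a typical repetition they hardly split. A large class that hardly splits has computed its own averages correctly, because diffusion conserves them.
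\end{itemize}

These classes differ from the equivalence classes of \citet{cui2022}. Their members share a record of answers, but they may have unrelated neighborhoods and policies. This is why the graph needs no regularity.

\section{Examples}

We report no experiments, and only check the hypotheses on standard problems, with rewards rescaled to $[0,1]$.

The \textbf{Investment-Graphon} problem of \citet{cui2022} has common uncoupled dynamics and a Lipschitz reward, so Theorem~\ref{thm:bandit} applies. Their \textbf{SIS-Graphon} problem has coupled dynamics. Half of the agents start infected, and an unprotected healthy agent is infected with probability $0.8$ times the infected mass of her neighborhood. Assumption~\ref{ass:steer} holds with $c_0=0.5\cdot0.8\cdot0.5=0.2$, so Theorem~\ref{thm:coupled} applies.

Theorem~\ref{thm:bandit} also covers every \textbf{static graph game} with finitely many actions and payoffs that are Lipschitz in the neighborhood action measure. Take $T=2$, start from a state with zero reward, and let the second state record the first action.

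\section{Conclusion}

On every sufficiently large undirected graph, reward-coupled agents with a public coin can learn an approximate Nash equilibrium from polynomially many episodes of their own experience. They need no graphon, no positions, no contraction and no monotonicity. Our rule is a protocol that all agents are assumed to follow, and we have not studied incentives during learning. We do not know whether a polynomial bound holds for general coupled dynamics under bandit feedback, or for directed graphs. Our argument relies on a symmetric, nonnegative averaging channel, which those settings need not provide.

\appendix
\section{Appendix}

\subsection{Theoretical details}\label{app:details}

We state the intermediate results here and prove them in Appendix~\ref{app:proofs}. Assumption~\ref{ass:lip} is in force. Constants $C$ and those hidden in $O(\cdot)$ depend only on $\X,\U,T,L$, and on $c_0$ where it occurs. The degree of every polynomial is absolute.

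\paragraph{Mixed policies and fields.}
Let $\A$ be the finite set of deterministic policies. Playing $\sigma_i\in\mathcal P(\A)$ means drawing one of them privately at the start of each episode. Every policy in $\Pi$ is equivalent to such a mixture, since the action for each pair $(t,x)$ can be drawn in advance. Hence it suffices to consider deviations in $\A$. Let $u_{i,t}(a,\sigma_{-i})$ be the expected reward of agent $i$ at time $t$ when she plays $a$, and let $u_i=\frac1T\sum_tu_{i,t}$. Her \emph{regret} is the gain from her best deviation.

For $h\in\mathcal B_1(\X)^T$, consider the single-agent problem in which $\GG^i_t$ is replaced by $h_t$. Write $\mu^i_t(a,h)$ for its state law and $f_{i,t}(a,h)$ for its expected reward under $a$. Extend both linearly to $\mathcal P(\A)$, and let $f_i=\frac1T\sum_tf_{i,t}$. For a profile $\sigma$ and fields $h=(h^1,\dots,h^N)$, define
\begin{align*}
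\Delta_i&\coloneqq\sum_t\Big\|h^i_t-\frac1N\sum_j\xi_{ij}\mu^j_t(\sigma_j,h^j)\Big\|_1,\qquad \bar\Delta\coloneqq\frac1N\sum_i\Delta_i,\\
\Gamma(\sigma,h)&\coloneqq\bar\Delta+\frac1N\sum_i\Big(\max_af_i(a,h^i)-f_i(\sigma_i,h^i)\Big).
\end{align*}
By forward recursion in $t$, each $\sigma$ has a unique $h$ with $\bar\Delta=0$. We call it the \emph{mean field of $\sigma$}.

\begin{lemma}\label{lem:couple}
For any $\sigma$ and $h$, if agent $i$ plays $a$ and the others play $\sigma_{-i}$, then
\[
\E\|\GG^i_t-h^i_t\|_1+|u_{i,t}(a,\sigma_{-i})-f_{i,t}(a,h^i)|=O(\Delta_i+\bar\Delta+N^{-1/2}).
\]
Moreover, for any two profiles,
\begin{align}\label{eq:weak}
|u_{i,t}(a,\sigma_{-i})-u_{i,t}(a,\sigma'_{-i})|=O\Big(\frac1N\sum_j\|\sigma_j-\sigma'_j\|_1+N^{-1/2}\Big).
\end{align}
\end{lemma}

As in \citet{foster2006} and \citet{goldberg2016}, payoffs are estimated by rare experiments.

\begin{lemma}\label{lem:probe}
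Let $\nu,\psi\in(0,1)$ and $N\ge C\nu^{-2}$. Agents holding a profile $\sigma$ with mean field $h$ can \emph{probe} it in $O(\nu^{-4}\log(2/\psi))$ episodes, in the following sense. Each agent $i$ obtains estimates that, except with probability $\psi$, are within $\nu$ of both $u_{i,t}(a,\sigma_{-i})$ and $f_{i,t}(a,h^i)$ for all $t$ and $a$.
\end{lemma}

\begin{lemma}\label{lem:finish}
Suppose the agents hold a random profile $\sigma$, and that for some random fields $h$, which they need not know,
\[
\E\Gamma(\sigma,h)+N^{-1/2}\le\varepsilon^2\delta/C .
\]
After $O(\varepsilon^{-4}\log(2/(\varepsilon\delta p)))$ further episodes they can output deterministic policies that form an $(\varepsilon,p)$-Markov-Nash equilibrium with probability at least $1-\delta$.
\end{lemma}

\paragraph{Averages from rewards.}
Under Assumption~\ref{ass:reward} the state law is a common linear function $\mu_t(\sigma_i)$ of the mixed policy, and $f_{i,t}(a,h)$ depends on $h$ only through $h_t$. For $g\in\mathcal P(\X)$, let $\varphi_{i,t}(a,g)$ be its value at $h_t=d_ig$. This function is $Ld_i$-Lipschitz in $g$. The mean field of $\sigma$ is $h^i_t=\frac1N\sum_j\xi_{ij}\mu_t(\sigma_j)$.

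\begin{lemma}\label{lem:channel}
Suppose Assumption~\ref{ass:reward} holds. Let $\mathcal S\subset\mathcal P(\A)$ be a finite public list, let $s_0\in\mathcal S$, and let $\theta,\omega\in(0,1)$. For $N\ge C(\theta\omega)^{-4}$ there is a procedure of $|\mathcal S|\operatorname{poly}(1/(\theta\omega))$ episodes in which every agent $j$ submits some $m_j\in[-1,1]$, with the following property. Any agent $i$ who holds a triple $(s,t,a)$ with $s\in\mathcal S$ and
\begin{align}\label{eq:sens}
|\varphi_{i,t}(a,\mu_t(s))-\varphi_{i,t}(a,\mu_t(s_0))|\ge\theta
\end{align}
obtains an estimate of $\frac1{Nd_i}\sum_j\xi_{ij}m_j$ with expected absolute error at most $\omega$.
\end{lemma}

\paragraph{Solving with a mediator.}
Let $S$ be a finite set of agents with a probability measure $\lambda$, and write $\lambda(m)=\sum_j\lambda_jm_j$. Let $W\colon S\times S\to[0,M]$ for an integer $M\ge1$, and write $(Wm)_i=\sum_j\lambda_jW(i,j)m_j$. The agents know none of $S,\lambda,W$. They can make two kinds of call, with tolerance $\eta$.
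\begin{itemize}
\item In a \emph{local call} they submit $m\in[0,1]^S$, and each $i$ receives a number within $\eta$ of $(Wm)_i$.
\item In a \emph{global call} they submit $m\in[0,1]^S$, and all receive the same number, which is within $\eta$ of $\lambda(m)$.
\end{itemize}
The next two procedures are deterministic, and their guarantees hold for every sequence of answers within the tolerance.

\begin{lemma}\label{lem:synthetic}
Let $\mathfrak F$ be a public finite family of continuous self-maps of $[0,1]^{D'}$, and let each $i\in S$ hold some $F_i\in\mathfrak F$. With at most $D'(1+\log|\mathfrak F|/(2\eta^2))$ global calls, the agents find a common point $Z$ with $\|Z-\sum_i\lambda_iF_i(Z)\|_\infty\le4\eta$.
\end{lemma}

\begin{lemma}\label{lem:solver}
Let $\mathfrak B$ be as in Theorem~\ref{thm:fixed} and let $\gamma\in(0,1)$. There are a tolerance $\eta\le\gamma/(\Lambda\sqrt D)$ and a procedure, the \emph{solver}, after which agents holding maps $B_i\in\mathfrak B$ have vectors $x_i\in[0,1]^D$ with
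\[
\sum_i\lambda_i|x_i-B_i((Wx)_i)|\le\gamma .
\]
The number of calls and $1/\eta$ are polynomial in $D,\Lambda,\log|\mathfrak B|,M,1/\gamma$. The calls follow a fixed schedule. All submissions and all coordinates of $x_i$ lie in $[0,1]$, even if the answers violate the tolerance.
\end{lemma}

\subsection{Proofs}\label{app:proofs}

\subsubsection{Proof of Lemma~\ref{lem:couple}}
\begin{proof}
Alongside $X^j$, run a chain $Y^j$ with the same initial state and the same drawn policy, but with field $h^j$. As long as the two chains have agreed, couple their next states maximally. Do this independently across agents given the past. The chains $Y^j$ are then independent. A variance bound gives
\[
\E\Big\|\frac1N\sum_k\xi_{jk}\delta_{Y^k_t}-h^j_t\Big\|_1\le\Delta_j+\frac2N+\sqrt{\frac{|\X|}N},
\]
where $2/N$ accounts for the deviation of agent $i$.

Let $b^j_t$ be the probability that $X^j$ and $Y^j$ have disagreed by time $t$, and let $\bar b_t$ be its average over $j$. Then $b^j_0=0$ and
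\[
\E\|\GG^j_t-h^j_t\|_1\le\Delta_j+2\bar b_t+O(N^{-1/2}),\qquad b^j_{t+1}\le b^j_t+L\E\|\GG^j_t-h^j_t\|_1 .
\]
Averaging over $j$ and inducting on $t$ gives $\bar b_t=O(\bar\Delta+N^{-1/2})$. Taking $j=i$ then bounds $\E\|\GG^i_t-h^i_t\|_1$ and $b^i_t$ as claimed. The two expected rewards differ by at most $b^i_t+L\E\|\GG^i_t-h^i_t\|_1$.

For \eqref{eq:weak}, apply the first claim to both profiles, with $h$ the mean field of $\sigma$. For $\sigma'$, every $\Delta_i$ is at most $\frac TN\sum_j\|\sigma_j-\sigma'_j\|_1$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
In each episode, each agent independently experiments with probability $b$ by playing a uniformly random element of $\A$. Otherwise she plays $\sigma_i$. For each $(t,a)$ she averages over episodes the quantity
\[
\frac{|\A|}b\,\mathbf 1\{\text{she experimented with }a\}\cdot(\text{observed reward at time }t).
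\]
These variables are independent across episodes and lie in $[0,|\A|/b]$. By Lemma~\ref{lem:couple}, their mean is within $O(b+N^{-1/2})$ of both targets. This is at most $\nu/2$ if $b$ is a small constant multiple of $\nu$. Hoeffding's inequality and a union bound over $(t,a)$ finish the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:finish}}
\begin{proof}
Each agent draws $a_i\sim\sigma_i$ once. Given $(\sigma,h)$, this leaves $f_i(\cdot,h^i)$ unchanged in expectation. By independence, it raises the expectation of each $\Delta_i$ by $O(N^{-1/2})$. By Lemma~\ref{lem:couple}, the expected average regret of the profile $(a_i)$ is therefore $O(\E\Gamma(\sigma,h)+N^{-1/2})$.

Fix a small constant $c_1>0$. If $C$ is large enough, Markov's inequality shows that with probability at least $1-\delta/2$, at most $c_1\varepsilon N$ agents have regret above $\varepsilon/4$. Now probe the profile with $\nu=\varepsilon/8$ and $\psi=\frac\delta2\min(p,c_1\varepsilon)$. With probability at least $1-\delta/2$, the probe fails for at most $\min(p,c_1\varepsilon)N$ agents.

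Each agent whose estimated regret exceeds $\varepsilon/2$ switches to an estimated best policy. If her probe did not fail, she switches only if her true regret exceeded $\varepsilon/4$. So on both events at most $2c_1\varepsilon N$ agents switch. For $c_1$ small and $C$ large, \eqref{eq:weak} shows that this changes every $u_i(a,\cdot)$ by at most $\varepsilon/8$. If the probe of an agent did not fail, her final policy has regret at most $3\varepsilon/4$ against the old profile, and hence at most $\varepsilon$ against the new one.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:channel}}
\begin{proof}
Let $\chi\le\theta/4$ be a small constant multiple of $\theta\omega$. For $s\in\mathcal S$ and $z\in[0,1]$, write $s[z]=(1-z)s_0+zs$. Divide $[\chi,1-\chi]$ into $\lceil\chi^{-2}\rceil$ equal intervals. For each $s\in\mathcal S$ and each midpoint $z$, the agents probe the two profiles $\sigma_j=s[z+\chi m_j]$ and $\sigma_j=s[z]$. They also probe the constant profiles $s_0$ and $s$. Every probe has $\nu=\chi^2$ and $\psi=\chi^3$.

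Consider agent $i$ with her triple $(s,t,a)$, and put
\[
F(z)=\varphi_{i,t}(a,\mu_t(s[z])),\qquad v=\frac1{Nd_i}\sum_j\xi_{ij}m_j\in[-1,1].
\]
The function $F$ is $2L$-Lipschitz, and $|F(1)-F(0)|\ge\theta$. Since $\mu_t$ is linear, the two probes at $z$ estimate $F(z+\chi v)$ and $F(z)$. Moreover,
\begin{align*}
\int_\chi^{1-\chi}\big(F(z+\chi v)-F(z)\big)\,\mathrm dz
&=\int_0^{\chi v}\big(F(1-\chi+z)-F(\chi+z)\big)\,\mathrm dz\\
&=\chi v\,(F(1)-F(0))+O(\chi^2).
\end{align*}
She uses $O(\chi^{-2})$ probes, and they all succeed except with probability $O(\chi)$. In that case the Riemann sum gives her the integral up to $O(\chi^2)$, and she knows $F(1)-F(0)$ up to $2\chi^2\le\theta/2$. Dividing the first estimate by $\chi$ times the second gives $v$ up to $O(\chi/\theta)$. She clips the quotient to $[-1,1]$, and returns $0$ if it is undefined. The expected error is $O(\chi/\theta)$, which is at most $\omega$ by the choice of $\chi$.
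\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:synthetic}}
\begin{proof}
All agents maintain the same distribution $q$ on $\mathfrak F$, initially uniform. In each iteration they choose, by a fixed rule, a point $Z$ with $\|Z-\sum_Fq(F)F(Z)\|_\infty\le\eta$. Such a point exists by Brouwer's theorem. With $D'$ global calls they obtain an estimate $v$ of $\sum_i\lambda_iF_i(Z)$. If $\|v-Z\|_\infty\le3\eta$, they stop, and $Z$ is as required.

Otherwise they take the first coordinate $k$ with $|v_k-Z_k|>3\eta$ and set $\phi(F)=\operatorname{sign}(v_k-Z_k)F(Z)_k$. Let $q^*$ be the law of $F_i$ under $\lambda$. Then $q^*(\phi)-q(\phi)>\eta$, and $\phi$ takes values in an interval of length one. They replace $q$ by $q'\propto qe^{4\eta\phi}$. By Hoeffding's lemma,
\[
\mathrm{KL}(q^*\|q')-\mathrm{KL}(q^*\|q)=\log q(e^{4\eta\phi})-4\eta q^*(\phi)\le4\eta\big(q(\phi)-q^*(\phi)\big)+2\eta^2<-2\eta^2 .
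\]
The divergence is nonnegative and starts at no more than $\log|\mathfrak F|$. This bounds the number of updates.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:solver}}
\begin{proof}
Let $n=\lceil8D\Lambda^2M^2/\gamma^2\rceil$. Let $\eta$ be the largest reciprocal of an integer for which
\[
\zeta\coloneqq12nM\sqrt D\,\eta\le\frac{\gamma}{4\Lambda n}.
\]
In particular, $n\zeta^2\le1$ and $\eta\le\gamma/(\Lambda\sqrt D)$.

\paragraph{The procedure.}
At stage $k=1,\dots,n$, agent $i$ has stored vectors $x^s_i\in[0,1]^D$ and $e^s_i\in[-2M,2M]^D$ for $s<k$. Their coordinates are multiples of $\eta$. For $Z=(Z_s)_{s<k}$ with $Z_s\in[0,1]^{D\times D}$, put
\[
\hat g_i(Z)=\frac1D\sum_{s<k}Z_se^s_i,\qquad F_i(Z)=\big(B_i(\hat g_i(Z))\,(x^s_i)^\top\big)_{s<k}.
\]
The map $F_i$ is a continuous self-map of a cube of dimension at most $nD^2$. It is determined by $B_i$ and the stored vectors. It therefore belongs to a public family $\mathfrak F$ with $\log|\mathfrak F|\le\log|\mathfrak B|+2nD\log(5M/\eta)$. Stage $k$ has four steps.
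\begin{enumerate}
\item The agents find $Z$ by Lemma~\ref{lem:synthetic}. For $k=1$ there is nothing to find, and $\hat g_i=0$.
\item Agent $i$ rounds $B_i(\hat g_i(Z))$ down to multiples of $\eta$ and stores the result as $x^k_i$.
\item With $D$ local calls she obtains an estimate $y^k_i$ of $(Wx^k)_i$. She rounds $y^k_i-\hat g_i(Z)$ to multiples of $\eta$, clips it to $[-2M,2M]^D$ and stores the result as $e^k_i$.
\item One global call with submissions $|x^k_i-B_i(y^k_i)|/\sqrt D$ gives a score for the stage.
\end{enumerate}
The output is $x^k$ for the first stage with the lowest score. To fix the schedule, step~1 is cut off at the bound of Lemma~\ref{lem:synthetic} and padded with dummy calls.

\paragraph{The learned kernel.}
For the analysis, define
\[
\hat W_k(i,j)=\frac1D\sum_{s<k}\langle e^s_i,x^s_j\rangle,\qquad
\bar e^k=(W-\hat W_k)x^k,\qquad
\Phi^k_i=\sum_j\lambda_j\big(W(i,j)-\hat W_k(i,j)\big)^2 .
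\]
We have $(\hat W_kx^k)_i=\frac1D\sum_{s<k}\lambda(x^k(x^s)^\top)\,e^s_i$. By steps 1 and 2, $Z_s$ is entrywise within $5\eta$ of $\lambda(x^k(x^s)^\top)$. Hence
\begin{align}\label{eq:ghat}
\|\hat g_i(Z)-(\hat W_kx^k)_i\|_\infty\le10nM\eta .
\end{align}
Before clipping, $e^k_i$ is therefore within $12nM\eta$ of $\bar e^k_i$ in every coordinate.

We claim that $\Phi^k_i\le M^2+(k-1)\zeta^2$. This holds for $k=1$. If it holds for $k$, then $\|\bar e^k_i\|_\infty\le(\Phi^k_i)^{1/2}\le2M$ by the Cauchy--Schwarz inequality. Clipping then does not increase the error, so $|e^k_i-\bar e^k_i|\le\zeta$. Using $|x^k_j|^2\le D$, we get
\[
\Phi^{k+1}_i\le\Phi^k_i-\frac2D\langle e^k_i,\bar e^k_i\rangle+\frac1D|e^k_i|^2
=\Phi^k_i+\frac{|e^k_i-\bar e^k_i|^2-|\bar e^k_i|^2}D .
\]
This proves the claim. Summing over $k$ also gives $\sum_k|\bar e^k_i|^2\le DM^2+n\zeta^2\le2DM^2$. So some stage has $\lambda(|\bar e^k|)\le M\sqrt{2D/n}\le\gamma/(2\Lambda)$.

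\paragraph{The output.}
Let $\epsilon_k=\sum_i\lambda_i|x^k_i-B_i((Wx^k)_i)|$. By step~2 and \eqref{eq:ghat},
\[
\epsilon_k\le\sqrt D\,\eta+\Lambda\zeta+\Lambda\lambda(|\bar e^k|).
\]
The score of stage $k$, multiplied by $\sqrt D$, is within $2\Lambda\sqrt D\,\eta$ of $\epsilon_k$. The chosen stage therefore has
$\epsilon_k\le\gamma/2+\Lambda\zeta+5\Lambda\sqrt D\,\eta\le\gamma/2+2\Lambda\zeta\le\gamma$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Give agent $i\in V$ the weight $w_i=d_i/N$. Write $w(S)=\sum_{i\in S}w_i$ for sets and $w(m)=\sum_iw_im_i$ for functions. Then
\begin{align}\label{eq:K}
w(V)\le1,\qquad w_iK_{ij}=w_jK_{ji},\qquad\sum_jK_{ij}\le1,\qquad K_{ij}\le w_j/\rho^2 .
\end{align}

\paragraph{Parameters.}
Set
\[
\kappa=\frac{\rho\theta}{8\sqrt D},\qquad M=\lceil\rho^{-2}\rceil,\qquad\gamma=\frac\kappa{2M},\qquad\alpha=\frac{\kappa\rho^2}2 .
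\]
Take the solver and the tolerance $\eta\le\kappa$ from Lemma~\ref{lem:solver}. A \emph{run} consists of the solver followed by $D$ local calls in which the agents submit the coordinates of $x_i$. The answers to these last calls, clipped to $[0,1]$, form the result $g_i$ of the run. Let $Q$ be the number of calls in a run, and set
\[
\beta=\frac{\eta\alpha\rho^2}6,\qquad R=\Big\lceil\frac1{\alpha\beta\kappa}\Big\rceil,\qquad
\tau=\Big\lceil18\Big(\frac{RQ}{\eta\kappa}\Big)^2\Big\rceil,\qquad\omega=\frac{\eta\beta\kappa}{12RQ\tau}.
\]
Each parameter depends only on earlier ones, and polynomially so.

\paragraph{The procedure.}
The agents perform $R$ runs, restarting the solver each time. Each agent keeps a \emph{label} $\ell_i$, which lists her answers to all global calls so far, including those of earlier runs. Labels are encoded as binary strings of a common length. A \emph{class} is a maximal set of agents with the same label. Let $K^\ell_{ij}=K_{ij}\mathbf 1\{\ell_i=\ell_j\}$.

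A \emph{restricted round} estimates $K^\ell m$. The coin supplies a uniform binary string $b$. Agent $i$ submits $(-1)^{\langle b,\ell_i\rangle}m_i$ to an averaging round and multiplies what she receives by $(-1)^{\langle b,\ell_i\rangle}$. With an exact round, the result would lie in $[-1,1]$ and have mean $(K^\ell m)_i$. Averaging $\lceil\omega^{-2}\rceil$ repetitions with fresh $b$ therefore gives expected error at most $2\omega$.

A local call is answered by one restricted round. For a global call, let
\[
H=I+\tfrac12\big(K^\ell-\operatorname{diag}(K^\ell\mathbf 1)\big).
\]
By \eqref{eq:K}, this matrix is stochastic and reversible with respect to $w$, and its spectrum lies in $[0,1]$. It has no entries between different classes. Starting from the submissions $m$, the agents apply $H$ a total of $\tau$ times. Each application uses two restricted rounds, one for the current vector and one for $\mathbf 1$, and is followed by clipping to $[0,1]$. Since $H$ is nonexpansive in $L^1(w)$, the computed vector $z$ satisfies
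\begin{align}\label{eq:diff}
\E w(|z-H^\tau m|)\le2\tau\omega .
\end{align}
The coin then supplies a uniformly shifted grid of spacing $\eta/3$. Agent $i$ takes the largest grid point not exceeding $z_i$ as her answer, and appends its index to her label.

At the end, the coin selects one of the $R$ runs uniformly, and every agent outputs her result from that run. The procedure uses at most $2RQ\tau\lceil\omega^{-2}\rceil$ averaging rounds.

\paragraph{Few edges are cut.}
Let $\mathrm{cut}=\sum_{i,j}w_iK_{ij}\mathbf 1\{\ell_i\ne\ell_j\}$, which starts at zero and never decreases. Consider a global call and put $\bar z=H^\tau m$. By the spectral theorem,
\[
\sum_{i,j}w_iK^\ell_{ij}(\bar z_i-\bar z_j)^2=4\langle\bar z,(I-H)\bar z\rangle_w\le4\max_{s\in[0,1]}s^{2\tau}(1-s)\le\frac2\tau .
\]
The grid separates $i$ and $j$ with probability at most $3|z_i-z_j|/\eta$. By the Cauchy--Schwarz inequality, \eqref{eq:K} and \eqref{eq:diff}, the call raises $\E\,\mathrm{cut}$ by at most $\frac3\eta(\sqrt{2/\tau}+4\tau\omega)$. There are at most $RQ$ global calls, so at the end
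\begin{align}\label{eq:cut}
\E\,\mathrm{cut}\le2\kappa .
\end{align}

\paragraph{Few agents are exceptional.}
The quantity $\sum_{\mathcal C}w(\mathcal C)^2$, summed over classes, lies in $[0,1]$ and never increases. Its expected decrease during the selected run is therefore at most $1/R$.

Let $\mathcal C$ be a class at the start of that run, and let $\mathcal C'\subseteq\mathcal C$ be a class of largest weight inside it at the end of the run. The class $\mathcal C$ contributes at least
\[
w(\mathcal C)^2-w(\mathcal C')w(\mathcal C)=w(\mathcal C)\,w(\mathcal C\setminus\mathcal C')
\]
to the decrease. Call $\mathcal C$ \emph{heavy} if $w(\mathcal C)\ge\alpha$. The sets $\mathcal C\setminus\mathcal C'$ with $\mathcal C$ heavy then have expected total weight at most $1/(\alpha R)\le\beta\kappa$.

Call agent $i$ \emph{inaccurate} if, in some call of the selected run, her estimate of $(K^\ell m)_i$ in a local call, or of $(H^\tau m)_i$ in a global call, is off by more than $\eta/3$. By Markov's inequality and \eqref{eq:diff}, the inaccurate agents have expected weight at most $6Q\tau\omega/\eta\le\beta\kappa$.

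Let $\mathcal E$ consist of the inaccurate agents and of all sets $\mathcal C\setminus\mathcal C'$ with $\mathcal C$ heavy. Then
\begin{align}\label{eq:good}
\mathbb P(w(\mathcal E)>\beta)\le2\kappa .
\end{align}

\paragraph{Each heavy class simulates the mediator.}
Fix an outcome with $w(\mathcal E)\le\beta$ and a heavy class $\mathcal C$. Put
\[
S=\mathcal C\setminus\mathcal E,\qquad\lambda_j=\frac{w_j}{w(S)},\qquad W(i,j)=\frac{K_{ij}}{\lambda_j}\le M\qquad(i,j\in S).
\]
We have $w(S)\ge\alpha/2$. Since $S\subseteq\mathcal C'$, the members of $S$ obtain the same answer in every global call of the run. At every moment of the run, their current class $\mathcal C''$ satisfies $S\subseteq\mathcal C''\subseteq\mathcal C$.

In a local call, the agents of $\mathcal C''\setminus S$ contribute at most $\beta/\rho^2\le\eta/3$ to $(K^\ell m)_i$. So every $i\in S$ receives a number within $\eta$ of $(Wm)_i$.

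In a global call, the common answer is within $2\eta/3$ of $(H^\tau m)_i$ for every $i\in S$, and hence within $2\eta/3$ of $\lambda(H^\tau m)$. The matrix $H$ preserves $w$-weighted sums over $\mathcal C''$, and both $m$ and $H^\tau m$ take values in $[0,1]$. Therefore
\[
|\lambda(H^\tau m)-\lambda(m)|\le\frac{w(\mathcal C''\setminus S)}{w(S)}\le\frac{2\beta}\alpha\le\frac\eta3 ,
\]
and the common answer is within $\eta$ of $\lambda(m)$.

The members of $S$ have thus executed the solver for $(S,\lambda,W)$ with all answers within the tolerance. Lemma~\ref{lem:solver} holds for every such execution, so it does not matter that $S$ was defined after the run. We also have $|g_i-(Wx)_i|\le\sqrt D\,\eta$ on $S$. Hence
\begin{align}\label{eq:close}
\sum_{j\in S}\lambda_j|x_j-B_j(g_j)|\le\gamma+\Lambda\sqrt D\,\eta\le2\gamma .
\end{align}

\paragraph{The residual.}
Let $\epsilon_i=|g_i-\sum_jK_{ij}B_j(g_j)|$, which is always at most $\sqrt D$. Let $\mathcal C$ be the class of $i$ at the start of the selected run, and put $o_i=\sum_{j\notin\mathcal C}K_{ij}$. By \eqref{eq:cut}, $\E w(o)\le2\kappa$.

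Suppose that $w(\mathcal E)\le\beta$ and $i\notin\mathcal E$. If $\mathcal C$ is heavy, split the sum over $j$ into $S$, $\mathcal C\setminus S$ and the rest. Then \eqref{eq:close} gives
\[
\epsilon_i\le2M\gamma+\sqrt D\,(\eta+\beta/\rho^2+o_i).
\]
If $\mathcal C$ is not heavy, then $\sum_{j\in\mathcal C}K_{ij}\le\alpha/\rho^2$, and so $\epsilon_i\le\sqrt D\,(\eta+2\alpha/\rho^2+o_i)$. In both cases $\epsilon_i\le\sqrt D\,(3\kappa+o_i)$. Together with \eqref{eq:good}, this yields
\[
\E w(\epsilon)\le\sqrt D\,(3\kappa+2\kappa+\beta+2\kappa)\le8\sqrt D\,\kappa=\rho\theta .
\]
Since $w_i\ge\rho/N$, this proves \eqref{eq:residual}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bandit}}
\begin{proof}
Let $\theta$ be a small constant multiple of $\varepsilon^2\delta$. Put $\rho=\theta/(2L)$ and $D=T|\X|$. By Lemma~\ref{lem:finish}, it suffices to produce a profile $\sigma$ whose mean field $h$ satisfies $\E\Gamma(\sigma,h)=O(\theta)$.

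\paragraph{Calibration.}
Call a probability vector \emph{coarse} if its entries are multiples of $1/\lceil2|\X|L/\theta\rceil$. A probability vector with at most $|\X|$ nonzero entries can be rounded to a coarse one with $\ell_1$ error at most $\theta/(2L)$, without enlarging its support. Let $\mathcal S$ consist of the coarse elements of $\mathcal P(\A)$ that are supported on at most $|\X|$ policies, and fix $s_0\in\mathcal S$. Then $|\mathcal S|=O(\theta^{-|\X|})$. By Carath\'eodory's theorem, every point of the convex set $\mathcal M_t=\{\mu_t(s):s\in\mathcal P(\A)\}$ is within $\theta/L$ of $\mu_t(s)$ for some $s\in\mathcal S$.

Each agent $i$ plays every $a\in\A$ repeatedly and stores coarse estimates $\hat\mu^i_t(a)$ of $\mu_t(a)$. She extends them linearly to mixtures. The agents then probe each constant profile $s\in\mathcal S$, and agent $i$ stores her estimates $y_i(s,t,a)$ as multiples of $\theta/2$ in $[0,1]$. Call her \emph{calibrated} if, for all $s,t,a$,
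\[
\|\hat\mu^i_t(a)-\mu_t(a)\|_1\le\theta/L,\qquad|y_i(s,t,a)-\varphi_{i,t}(a,\mu_t(s))|\le\theta .
\]
With $|\mathcal S|\operatorname{poly}(1/\theta)\log(2/\psi)$ episodes, each agent is calibrated except with probability $\psi$. We fix $\psi$ below. For $g\in\mathbb R^{\X}$, define
\[
\hat\varphi_{i,t}(a,g)=\min_{s\in\mathcal S}\big(y_i(s,t,a)+L\|g-\hat\mu^i_t(s)\|_1\big).
\]
This function is $L$-Lipschitz. For a calibrated agent and $g\in\mathcal M_t$, every term in the minimum is at least $\varphi_{i,t}(a,g)-2\theta$. The term whose $\mu_t(s)$ is nearest to $g$ is at most $\varphi_{i,t}(a,g)+4\theta$. Hence
\begin{align}\label{eq:surrogate}
|\hat\varphi_{i,t}(a,g)-\varphi_{i,t}(a,g)|\le4\theta\qquad\text{for }g\in\mathcal M_t .
\end{align}

\paragraph{Sensitive agents.}
Call $i$ \emph{sensitive} if $|y_i(s,t,a)-y_i(s_0,t,a)|\ge3\theta$ for some triple $(s,t,a)$, which she remembers. Let $V$ be the set of calibrated sensitive agents. They satisfy \eqref{eq:sens}. Since $\varphi_{i,t}$ is $Ld_i$-Lipschitz, they also satisfy $d_i\ge\rho$.

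An insensitive agent takes as $\sigma_i$ a deterministic policy that maximizes $\sum_ty_i(s_0,t,a)$. If she is calibrated, then $\varphi_{i,t}(a,g)$ is within $5\theta$ of $y_i(s_0,t,a)$ for all $g\in\mathcal M_t$. Her policy is then $10\theta$-optimal against the mean field of every profile. She continues to take part in all probes.

\paragraph{The fixed point problem.}
The agents apply Lemma~\ref{lem:channel} $D$ times, with accuracy $\theta$. Each insensitive agent $j$ submits the coordinates of $\hat\mu^j(\sigma_j)=(\hat\mu^j_t(\sigma_j))_t$, and all others submit $0$. Each sensitive agent rounds her results to multiples of $\theta$ and stores them as $b_i\in[-1,1]^D$. For $g\in\mathbb R^D$ she defines
\[
\sigma_i[g](a)\propto\exp\Big(\frac1{\theta T}\sum_t\hat\varphi_{i,t}(a,b_{i,t}+g_t)\Big),\qquad B_i(g)=\hat\mu^i(\sigma_i[g]).
\]
The Boltzmann policy $\sigma_i[g]$ is $\theta\log|\A|$-optimal for the payoffs $\frac1T\sum_t\hat\varphi_{i,t}(\cdot,b_{i,t}+g_t)$. The map $B_i$ is $O(1/\theta)$-Lipschitz and is determined by the stored data. It therefore lies in a public family $\mathfrak B$ with $\log|\mathfrak B|=O(|\mathcal S|\log(2/\theta))$, and this family does not depend on $\psi$.

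Take $\omega$ from Theorem~\ref{thm:fixed} and set $\psi=\theta\rho\omega/2$. Except with probability $\theta$, at most $\rho\omega N/2$ agents are not calibrated. Since $\Gamma$ is bounded, we may condition on a calibration for which this holds.

The sensitive agents run the procedure of Theorem~\ref{thm:fixed}. Each averaging round is implemented by Lemma~\ref{lem:channel} with accuracy $\omega/2$, and insensitive agents submit $0$. Agents who are not calibrated shift the average of any $i\in V$ by at most $\omega/2$. The rounds are thus $\omega$-accurate on $V$, and \eqref{eq:residual} holds. Each sensitive agent sets $\sigma_i=\sigma_i[g_i]$.

\paragraph{Accuracy and cost.}
Let $h$ be the mean field of $\sigma$. For $i\in V$,
\[
\frac{h^i}{d_i}=\sum_{j\in V}K_{ij}\mu(\sigma_j)+\frac1{Nd_i}\sum_{j\notin V}\xi_{ij}\mu(\sigma_j).
\]
The first sum is within $O(\theta)$ of $\sum_jK_{ij}B_j(g_j)$. The second is within $O(\theta)$ of $b_i$ in expectation, since agents who are not calibrated contribute $O(\omega)$ to either quantity. Hence \eqref{eq:residual} gives
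\[
\E\frac1N\sum_{i\in V}|b_i+g_i-h^i/d_i|=O(\theta).
\]
We have $h^i_t/d_i\in\mathcal M_t$. By \eqref{eq:surrogate} and the Lipschitz property of $\hat\varphi$, the agents in $V$ contribute $O(\theta)$ to $\E\Gamma(\sigma,h)$. The calibrated insensitive agents contribute at most $10\theta$, and the remaining agents at most $\omega$. Thus $\E\Gamma(\sigma,h)=O(\theta)$.

Up to this point, the number of episodes and all lower bounds required of $N$ are polynomials of absolute degree in $|\mathcal S|/\theta$. They are therefore at most $(C/(\varepsilon\delta))^{c|\X|}$. Adding the episodes of Lemma~\ref{lem:finish} and enlarging $C$ and $c$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:coupled}}
\begin{proof}
Let $\theta$ be a small constant multiple of $\varepsilon^2\delta$, and put $\rho=\theta$ and $D=T|\X|$. Each agent reads $d_i$ from the total mass of $\GG^i_0$. Let $V=\{i:d_i\ge\theta\}$.

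\paragraph{Averaging rounds.}
Let $\bar q_j$ be the midpoint of $\min_uq_j(u)$ and $\max_uq_j(u)$. To submit $m_j$, agent $j\in V$ randomizes her first action so that the mean of $q_j$ is $\bar q_j+c_0\theta m_j/2$. This is possible by Assumption~\ref{ass:steer}. Agents outside $V$ use a fixed first action. A second episode is played in the same way with $m=0$.

The mean fields $h^i_1(x^\circ)$ of the two episodes differ by exactly $c_0\theta d_i(Km)_i/2$. Agent $i\in V$ divides the observed difference of $\GG^i_1(x^\circ)$ by $c_0\theta d_i/2$. By Lemma~\ref{lem:couple}, this round has accuracy $O(\theta^{-2}N^{-1/2})$.

\paragraph{The fixed point problem.}
Describe a model $(P,r)$ satisfying Assumption~\ref{ass:lip} by its values on a $\theta$-net of $\mathcal B_1(\X)$, rounded to multiples of $\theta$. Fix one such model for each description that occurs. This gives a public family of log-cardinality $O(\theta^{-|\X|}\log(2/\theta))$ that approximates every model uniformly within $O(\theta)$. By induction on $t$, state laws and expected rewards are $O(1)$-Lipschitz in the field and in the model.

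Agent $i\in V$ replaces her model by its representative, and rounds $d_i$ down to a multiple $\hat d_i$ of $\theta$. For $g\in\mathbb R^D$, let $h^i[g]$ be the Euclidean projection of $\hat d_ig$ onto $\mathcal B_1(\X)^T$. In the representative model with field $h^i[g]$, let $\sigma_i[g]$ be the Boltzmann distribution on $\A$ at temperature $\theta$, and let $B_i(g)$ be its sequence of state laws. These maps are $O(1/\theta)$-Lipschitz and lie in a public family with $\log|\mathfrak B|=O(\theta^{-|\X|}\log(2/\theta))$. For $N\ge N_0$ the rounds are accurate enough for Theorem~\ref{thm:fixed}, which yields vectors $g_i$.

For $i\in V$, set $\sigma_i=\sigma_i[g_i]$ and $h^i=h^i[g_i]$. For $i\notin V$, set $h^i=0$ and let $\sigma_i$ be optimal for this field. Every $\sigma_i$ is then $O(\theta)$-optimal for $h^i$. For $i\notin V$ we have $\Delta_i\le Td_i\le T\theta$. For $i\in V$, since the projection is nonexpansive,
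\[
\Delta_i=O\Big(\theta+\Big|g_i-\sum_{j\in V}K_{ij}B_j(g_j)\Big|+\frac1N\sum_{j\notin V}\xi_{ij}\Big).
\]
By symmetry of $\xi$, the last term averages over $i$ to at most $\theta$. So $\E\Gamma(\sigma,h)=O(\theta)$ by \eqref{eq:residual}, and Lemma~\ref{lem:finish} applies. Episodes are counted as in the previous proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:coin}}
\begin{proof}
Let $\X=\U=\{0,1\}$, $T=2$, $X^i_0=0$ and $X^i_1=U^i_0$. For $\vartheta\in[-1,1]$, let
\[
r(0,u,\GG)=\tfrac12,\qquad r(1,u,\GG)=\tfrac12+\tfrac14\big(\vartheta+\GG(1)-\tfrac12\big).
\]
An observed reward equals $1$ if a fresh independent uniform variable falls below the true reward, and $0$ otherwise. Let $x_i$ be the probability that the output policy of agent $i$ takes action $1$ at time $0$, and let $\bar x=\frac1N\sum_ix_i$. The advantage of action $1$ for agent $i$ is $\frac18(\vartheta+\bar x-x_i/N-\frac12)$. We may assume $N>200$.

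\paragraph{Concentration.}
Resample the private randomness and the reward noise of one agent $j$. Let $I_k$ be the number of agents who equal $j$ or whose histories differ between the two copies after $k$ episodes, so $I_0=1$. In the next episode, all other agents take the same first action in both copies. Each of them observes different rewards with conditional probability at most $I_k/(4N)$, independently of the others. Hence
\[
\E I_{k+1}^2\le\E\big[(5I_k/4)^2+I_k/4\big]\le2\E I_k^2 .
\]
The two copies of $\bar x$ differ by at most $I_n/N$, so the Efron--Stein inequality gives $\operatorname{Var}\bar x\le2^n/(2N)$. By Chebyshev's inequality, $|\bar x-\E\bar x|\le1/20$ except with probability $200\cdot2^n/N$.

\paragraph{Choice of the game.}
The function $\phi(\vartheta)=\E\bar x$ is a polynomial in $\vartheta$, because there are finitely many observation histories and the rules do not depend on $\vartheta$.

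Suppose first that $\phi(0)\ge1/2$. If $\phi(-1)\ge1/4$, take $\vartheta=-1$. Otherwise take $\vartheta\in(-1,0)$ with $\phi(\vartheta)=1/4$. In both cases $\phi(\vartheta)\ge1/4$ and $\vartheta+\phi(\vartheta)-1/2\le-1/4$. If instead $\phi(0)<1/2$, the symmetric argument gives $\vartheta$ with $\phi(\vartheta)\le3/4$ and $\vartheta+\phi(\vartheta)-1/2\ge1/4$.

On the concentration event, one of the two actions is then worse than the other by at least $\frac18\cdot\frac16$ for every agent, and is still taken with average probability at least $1/5$. At least $N/9$ agents take it with probability at least $1/10$. Each of them has regret at least $1/480>10^{-3}$, so the output is not a $(10^{-3},10^{-1})$-Markov-Nash equilibrium.
\end{proof}

\end{document}
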